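\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Et}{\tilde{\mathbb{E}}}
\newcommand{\Gt}{\tilde{G}}
\newcommand{\qv}{\langle B\rangle}
\newcommand{\uz}{\underline{z}}

\begin{document}

\title{Reference probabilities and the orthogonal martingale in the stochastic maximum principle under convex expectation}
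\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. The maximum principle under a convex $\Gt$-expectation holds under a reference probability, and its adjoint equation contains a martingale $N$ orthogonal to the canonical process $B$. We ask what $N$ is, and which laws a control problem can force as its reference probabilities. The process $B$ is one-dimensional throughout. We first prove that $(B,N)$ has the predictable representation property under every extreme reference probability. We then consider stochastic volatility models whose variance stays within the bounds of $G$ and is either an irreducible finite Markov chain, or a smooth diffusion on a compact interval which, inside the interval, is nondegenerate and not perfectly correlated with $B$. The laws of such a model are exactly the reference probabilities of some control problem if and only if the range of the variance lies in $2\partial\Gt(a)$ for some $a$. So all these models occur under $G$-expectation, and none occurs if $\Gt$ is differentiable. For the diffusions that occur, a linear system in $\R^4$ is enough, and its adjoint process diffuses on the extreme points of the sub-jet of the value function.

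\section{Introduction}

Peng's $G$-expectation \cite{P2019} describes volatility uncertainty by a nondominated set $\PP$ of martingale laws for the canonical process $B$ (see \cite{DHP}). Hu and Ji \cite{HJ} proved a maximum principle (MP) in this framework. Li and Hu \cite{LH} extended it to a convex expectation $\Et$ generated by a convex function $\Gt$ dominated by $G$, and the dynamic programming principle (DPP) under $\Et$ is due to Hu, Ji and Li \cite{HJL}. The MP asserts that the variational inequality for the Hamiltonian holds under at least one worst-case law $P\in\PP$. Such a law is called a reference probability. It comes from a minimax theorem, which gives no information about its form. For this reason the adjoint equation is written as
\begin{equation}
dp_t=-[H_x(t)+H_y(t)p_t]dt+q_tdB_t+dN_t, \label{e1}
\end{equation}
where the martingale $N$ is orthogonal to $B$.

The term $N$ was introduced in \cite[Remark 4.7]{HJ} because martingale representation might fail under $P$, and it is kept in later work such as \cite{LH3}. The studies of the relationship between MP and DPP give conditions for it to vanish. Li \cite{L1} obtained $N=0$ under $G$-expectation when the value function $V$ is smooth and an additional condition holds. Li and Hu \cite[Theorem 3.1(ii)]{LH2} obtained $p_t=\partial_xV(t,X_t^*)$ and $N=0$ under suitable reference probabilities when $V$ is smooth and $\Gt$ is continuously differentiable. For nonsmooth $V$ and a scalar state, they enclosed the sub-jet of $V$ between a lower and an upper adjoint process. This leaves two questions. Can a control problem force its reference probability to carry a source of noise that is absent from the data? Is the differentiability of $\Gt$ relevant to this, or only a technical convenience? We have not found either question in the literature.

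Our answers concern the controlled systems of \cite{LH,HJL} with deterministic coefficients, a state in $\R^n$ and one-dimensional $B$. Theorem \ref{thm-prp} states that the reference probabilities form a compact convex set, and that under each extreme point every martingale is a stochastic integral with respect to $(B,N)$. Thus $N$ carries all the noise that $B$ does not span.

Theorem \ref{thm-main} shows that this noise can be prescribed. Take a stochastic volatility model whose variance has a range $S$ within the bounds of $G$. Assume that the variance is an irreducible finite Markov chain, or a smooth diffusion on a compact interval which in the interior is nondegenerate and not perfectly correlated with $B$. Then the laws of the model are exactly the reference probabilities of some control problem if and only if
\begin{equation}
S\subseteq[2\Gt'_-(a),2\Gt'_+(a)]\quad\text{for some }a\in\R. \label{e2}
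\end{equation}
Under (\ref{e2}) one linear system in $\R^4$ serves for all diffusions: the model enters only through a rate constant, the number $a$ and the control domain. If the variance is kept constant for an arbitrarily short initial period, the reference probability can be made unique. In Theorem \ref{thm-jet} we compute the sub-jet of $V$ along the optimal trajectory of the problems constructed. It is a convex body, and $N$ moves $p$ among its extreme points. Finally, Example \ref{ex-scalar} gives, for every nonlinear $\Gt$, a scalar problem of the form studied in \cite{LH2} and an optimal control for which $N\neq0$ under every reference probability.

There are two difficulties in the construction. First, the MP is a convex condition on $(p,q)$, whereas we need to confine $p_t$ to a curve parametrized by $\gamma_t=d\qv_t/dt$. We use the fact that the Hamiltonian also contains the product $\gamma_tp_t$. The graph of a monotone function is described by conditions that are linear in $(\gamma,p,\gamma p)$, as in Minty's argument \cite{Minty}. Second, finitely many adjoint processes must determine the whole law, although $\gamma$ is not known in advance to be continuous or Markov. Here we adapt the idea of Weso{\l}owski \cite{Wes}, who characterized Brownian motion by four polynomial martingales. The necessity of (\ref{e2}) rests on steering the volatility by changes of measure, an idea taken from Dolinsky and Neufeld \cite{DN}. Theorem \ref{thm-prp} follows the extremality argument of Jacod and Yor \cite{JY}, which was applied to martingale measures with static constraints in \cite{AL,CM}.

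Section 2 collects the facts about $\Et$ and the MP that we need. Section 3 contains the main results and two examples. Two auxiliary facts are proved in the appendix.

\section{Preliminaries}

Let $B$ be the canonical process on $\Omega_T=C_0([0,T];\R)$. Let $G(a)=\frac12(\bar\sigma^2a^+-\underline\sigma^2a^-)$ with $0<\underline\sigma\le\bar\sigma$, and let $\Gt:\R\to\R$ be convex with
\[
\Gt(0)=0,\qquad \Gt(a)-\Gt(a')\le G(a-a')\quad\text{for }a,a'\in\R.
\]
We use the expectations $\hat{\mathbb E}_t$, $\Et_t$ and the spaces $Lip(\Omega_t)$, $L_G^p(\Omega_t)$, $M_G^0(0,T)$, $M_G^p(0,T)$ as defined in \cite{P2019,LH2}.

Let $\PP$ be the set of laws under which $B$ is a martingale with $d\qv_t=\gamma_tdt$ and $\underline\sigma^2\le\gamma\le\bar\sigma^2$. We fix a version of $\gamma$ that does not depend on $P$. The set $\PP$ is convex and weakly compact and represents $\hat{\mathbb E}$, and $P\mapsto E_P[\xi]$ is weakly continuous on $\PP$ for $\xi\in L_G^1(\Omega_T)$ (see \cite{DHP,DNS}). Under $P\in\PP$ we work with the usual augmentation $(\mathcal F_t^P)$ of the filtration of $B$, and ``a.e.'' refers to $dt\times P$. Every bounded progressively measurable process is an $L^2(dt\times P)$-limit of elements of $M_G^0(0,T)$.

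\begin{theorem}[{\cite[Theorem 3.1, Proposition 3.3]{LH}}]\label{thm-rep}
Set $\alpha(P)=\sup_{\eta\in L_G^1(\Omega_T)}(E_P[\eta]-\Et[\eta])$. Then $\alpha$ is convex and weakly lower semicontinuous, and for $\xi\in L_G^1(\Omega_T)$,
\[
\Et[\xi]=\max_{P\in\PP}(E_P[\xi]-\alpha(P)).
\]
The set $\PP_\xi^*$ of maximizers is convex and weakly compact.
\end{theorem}

Set
\[
\ell(z)=\sup_{a\in\R}\big(\tfrac12az-\Gt(a)\big),\qquad \ell_a(z)=\ell(z)-\tfrac12az+\Gt(a).
\]
Both functions are nonnegative, and $\ell_a$ vanishes exactly on $I(a):=2\partial\Gt(a)=[2\Gt'_-(a),2\Gt'_+(a)]$. The penalty is given by
\begin{equation}
\alpha(P)=E_P\left[\int_0^T\ell(\gamma_t)dt\right],\qquad P\in\PP. \label{pen}
\end{equation}
Representations of this type are familiar (see, e.g., \cite{CK}), and we prove this one in the appendix. It shows that $\alpha$ is affine, which has the following consequence.

\begin{proposition}\label{pro-face}
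If $P\in\PP_\xi^*$, $Q\in\PP$ and $Q\le cP$ for a constant $c>1$, then $Q\in\PP_\xi^*$.
\end{proposition}

\begin{proof}
The law $Q'=(cP-Q)/(c-1)$ belongs to $\PP$, and $P$ is a proper convex combination of $Q$ and $Q'$. By (\ref{pen}), the function maximized in Theorem \ref{thm-rep} is affine. Hence $Q$ and $Q'$ are maximizers.
\end{proof}

Let $U\subset\R^m$ be nonempty, convex and compact, and let $\mathcal U[0,T]=M_G^2(0,T;U)$. We minimize $J(u)=Y_0^u$ over $\mathcal U[0,T]$, where
\begin{equation}
\left\{
\begin{array}{l}
dX_t^u=b(t,X_t^u,u_t)dt+h(t,X_t^u,u_t)d\qv_t+\sigma(t,X_t^u,u_t)dB_t,\quad X_0^u=x_0\in\R^n,\\[3pt]
Y_t^u=\Et_t\left[\Phi(X_T^u)+\int_t^Tf(s,X_s^u,Y_s^u,u_s)ds+\int_t^Tg(s,X_s^u,Y_s^u,u_s)d\qv_s\right].
\end{array}\right. \label{sys}
\end{equation}
The presentation in \cite{LH2} is for $n=1$ and $b=f=0$. By a control problem we always mean (\ref{sys}) with deterministic continuous coefficients satisfying the following assumptions.

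\begin{description}
\item[(A1)] The derivatives in $(x,y,v)$ exist, are continuous, and are uniformly continuous in $(x,y,v)$ uniformly in $t$.
\item[(A2)] The derivatives of $b,h,\sigma$ and the derivatives $f_y,g_y$ are bounded. The derivatives $f_x,f_v,g_x,g_v,\Phi_x$ are bounded by $C(1+|x|)$.
\end{description}

Let $u^*$ be an optimal control with trajectory $(X^*,Y^*)$. Write $\xi^u$ for the random variable inside $\Et_0$ in (\ref{sys}), and set $\PP^*=\PP^*_{\xi}$ with $\xi=\xi^{u^*}$. The Hamiltonian is
\[
H(t,x,y,v,p,q,z)=p\cdot b+f+z(p\cdot h+q\cdot\sigma+g),
\]
and $H_x(t),H_y(t),H_v(t)$ denote its derivatives at $(t,X_t^*,Y_t^*,u_t^*,p_t,q_t,\gamma_t)$. Under each $P\in\PP$, equation (\ref{e1}) with $p_T=\Phi_x(X_T^*)$ has a unique square integrable solution $(p,q,N)$, where $N$ is a c\`adl\`ag $\R^n$-valued martingale orthogonal to $B$ and $N_0=0$ (see \cite{EH}). The set of \emph{reference probabilities} of $u^*$ is
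\begin{equation}
\RR=\{P\in\PP^*: H_v(t)\cdot(v-u_t^*)\ge0\text{ for all }v\in U,\text{ a.e. under }P\}. \label{R}
\end{equation}

\begin{theorem}[{MP, \cite[Section 4]{LH}}]\label{thm-mp}
Under (A1)--(A2), $\RR$ is nonempty for each optimal control.
\end{theorem}

We also recall the first variation of the cost from \cite[Theorem 4.4]{LH}. Let $\hat X$ solve the state equation linearized in the direction $u-u^*$, let $\Lambda_t=\exp(\int_0^tH_y(s)ds)$, and set
\[
L^u=\Lambda_T\Phi_x(X_T^*)\cdot\hat X_T+\int_0^T\Lambda_t\big[(f_x+\gamma_tg_x)\cdot\hat X_t+(f_v+\gamma_tg_v)\cdot(u_t-u_t^*)\big]dt\in L_G^1(\Omega_T).
\]
It\^o's formula for $\Lambda_tp_t\cdot\hat X_t$ gives, under every $P\in\PP$,
\begin{equation}
E_P[L^u]=E_P\left[\int_0^T\Lambda_tH_v(t)\cdot(u_t-u_t^*)dt\right]. \label{dual}
\end{equation}

For Lipschitz coefficients, the value function $V(t,x)$ is the infimum of the cost of (\ref{sys}) started from $(t,x)$ over the controls that depend only on the increments of $B$ after $t$ (see \cite[Theorem 4.3]{HJL}). Its sub-jet is
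\[
D_x^{1,-}V(t,x)=\{c\in\R^n:V(t,x')\ge V(t,x)+c\cdot(x'-x)+o(|x'-x|)\text{ as }x'\to x\}.
\]
The super-jet $D_x^{1,+}V(t,x)$ is defined by the opposite inequality.

\section{Main results}

In what follows $C$ denotes a generic constant. We begin with a statement that holds for every control problem.

\begin{theorem}\label{thm-prp}
Assume (A1)--(A2), and let $u^*$ be an optimal control.
\begin{description}
\item[(i)] $\RR$ is convex and weakly compact. In particular, it has extreme points.
\item[(ii)] If $P$ is an extreme point of $\RR$, then $\mathcal F_0^P$ is trivial, and every local martingale under $P$ is a constant plus a stochastic integral with respect to the vector $(B,N)$. In particular, $N=0$ if and only if $B$ alone has the predictable representation property under $P$.
\end{description}
\end{theorem}

\begin{proof}
(i) Projecting simple processes on $U$, we see that $\mathcal U[0,T]$ is $L^2(dt\times P)$-dense among the progressively measurable $U$-valued processes. Hence (\ref{dual}) gives
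\begin{equation}
\RR=\{P\in\PP^*:E_P[L^u]\ge0\text{ for all }u\in\mathcal U[0,T]\}. \label{R2}
\end{equation}
This is a closed convex subset of $\PP^*$. It has extreme points by Theorem \ref{thm-mp} and the Krein--Milman theorem.

(ii) We use the following form of the Jacod--Yor theorem (\cite{JY}, \cite[Chapter XI]{Jac}). Let $M$ be a finite-dimensional local martingale with $M_0=0$. Suppose that $D=0$ is the only bounded martingale of mean zero for which $DM$ is a local martingale. Then the initial $\sigma$-field is trivial and $M$ has the predictable representation property.

Let $D$ be such a martingale for $M=(B,N)$, with $|D|\le\frac12$, and set $P^\pm=(1\pm D_T)P$. Then $B$ and $N$ are square integrable martingales under $P^\pm$. These laws are equivalent to $P$, so the filtration, the quadratic covariations and the stochastic integrals do not change. Hence $P^\pm\in\PP$, and the same triple $(p,q,N)$ solves the adjoint equation under $P^\pm$. The inequality in (\ref{R}) therefore holds under $P^\pm$. Proposition \ref{pro-face} gives $P^\pm\in\PP^*$, so $P^\pm\in\RR$. Since $P=\frac12(P^++P^-)$ is extreme, $D=0$.
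\end{proof}

We now ask which laws can make up $\RR$. A \emph{volatility model} is one of the following two objects. In both cases the variance process $Z$ takes values in a set $S\subseteq[\underline\sigma^2,\bar\sigma^2]$ with minimum $\uz$ and maximum $\bar z>\uz$.

\begin{description}
\item[(M1)] $S=[\uz,\bar z]$ and, for independent Brownian motions $W^1,W^2$,
\begin{equation}
dZ_t=\beta(Z_t)dt+\sqrt{\nu(Z_t)}dW_t^1,\qquad
dB_t=\sqrt{Z_t}\big(\rho(Z_t)dW_t^1+\sqrt{1-\rho^2(Z_t)}dW_t^2\big). \label{sv}
\end{equation}
Here $\beta,\nu\in C^\infty(S)$ and $\rho\in C(S)$. We assume $\nu>0$ and $|\rho|<1$ on $(\uz,\bar z)$, $\nu(\uz)=\nu(\bar z)=0$, and $\beta(\uz)\ge0\ge\beta(\bar z)$. Set $\LL=\frac12\nu\partial_{z}^2+\beta\partial_z$, $\kappa(z)=\rho(z)\sqrt{\nu(z)/z}$ and $n=4$.
\item[(M2)] $S$ is finite, $Z$ is an irreducible Markov chain on $S$ with generator $\LL$, and $dB_t=\sqrt{Z_t}dW_t$ for a Brownian motion $W$ independent of $Z$. Set $n=|S|-1$. Expressions containing the factor $\kappa$ are read as $0$, and $C^k(S)$ is the space of all functions on $S$.
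\end{description}

Class (M1) contains the Jacobi model \cite{AFP} with correlation parameter in $(-1,1)$. By the Yamada--Watanabe theorem, (\ref{sv}) has a pathwise unique solution with $Z$ in $S$. Let $P_\mu\in\PP$ be the law of $B$ when $Z_0$ has distribution $\mu$. Write $P_z=P_{\delta_z}$ and
\[
\mathcal M=\{P_\mu:\mu\text{ is a probability on }S\}.
\]
For $t_0\in(0,T)$, let $P_z^{t_0}$ be the law of $B$ when $Z=z$ on $[0,t_0]$ and $Z$ follows the model afterwards. Under all these laws $Z$ is the right derivative of $\qv$, so it is adapted to $(\mathcal F_t^P)$ and equals $\gamma$ a.e. In case (M1), under $P_\mu$,
\begin{equation}
M_t^\perp=Z_t-Z_0-\int_0^t\beta(Z_s)ds-\int_0^t\kappa(Z_s)dB_s \label{perp}
\end{equation}
is a continuous martingale orthogonal to $B$, and $d\langle M^\perp\rangle_t=((1-\rho^2)\nu)(Z_t)dt$.

Let $(\TT_r)$ be the transition semigroup of $Z$. It preserves $C^\infty(S)$, and
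\begin{equation}
\|\TT_r\varphi\|_{C^k}\le C_k\|\varphi\|_{C^k},\qquad r\in[0,T],\ k\ge0,\ \varphi\in C^\infty(S). \label{ethier}
\end{equation}
For (M1) this estimate goes back to Ethier \cite{Eth}; a proof is included in the appendix. For $\lambda>0$, set $\psi_0=1$ and
\begin{equation}
\psi_j(t,\cdot)=\int_t^T\lambda e^{-\lambda(s-t)}\TT_{s-t}[z\psi_{j-1}(s,\cdot)]ds,\qquad \Psi=(\psi_1,\dots,\psi_n). \label{psi}
\end{equation}
Let $\mathcal E_t$ be the linear span of $\psi_0(t,\cdot),\dots,\psi_n(t,\cdot)$. The construction needs two propositions.

\begin{proposition}\label{pro-psi}
For each $k$, the map $t\mapsto\psi_j(t,\cdot)\in C^k(S)$ is continuously differentiable, and
\begin{equation}
(\partial_t+\LL)\psi_j=\lambda(\psi_j-z\psi_{j-1}),\qquad\psi_j(T,\cdot)=0,\qquad 1\le j\le n. \label{pde}
\end{equation}
If $\lambda$ is large enough, the following hold for all $t\in[0,T)$ and $z\in S$.
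\begin{description}
\item[(i)] $\dim\mathcal E_t=n+1$, and $\psi_1(t,\cdot)$ is strictly increasing. In case (M1), $\partial_z\psi_1(t,z)>0$ and $\{(\varphi'(z),\varphi''(z)):\varphi\in\mathcal E_t\}=\R^2$.
\item[(ii)] There is $\chi\in\mathcal E_t$ with $\chi(z)=0$ and $\chi>0$ on $S\setminus\{z\}$. In case (M1) it can be chosen with $\chi'(z)=\chi''(z)=0$.
\end{description}
\end{proposition}

\begin{proof}
Let $\varphi\in C^\infty(S)$. By (\ref{ethier}) and $\TT_r\varphi-\varphi=\int_0^r\TT_s\LL\varphi\,ds$, the map $r\mapsto\TT_r\varphi$ is continuously differentiable in every $C^k(S)$, with derivative $\TT_r\LL\varphi=\LL\TT_r\varphi$. The regularity of $\psi_j$ and (\ref{pde}) follow by induction.

Set $\theta_0=1$ and $\theta_j(t)=\int_0^{T-t}\lambda e^{-\lambda r}\theta_{j-1}(t+r)dr$. These functions are nonincreasing and positive on $[0,T)$. We claim that
\begin{equation}
\|\psi_j(t,\cdot)-\theta_j(t)z^j\|_{C^4}\le C\theta_j(t)/\lambda,\qquad 0\le j\le n, \label{close}
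\end{equation}
with $C$ independent of $t$ and $\lambda$. For $j\ge1$, the function on the left equals
\[
\int_0^{T-t}\lambda e^{-\lambda r}\Big\{\TT_r\big[z\big(\psi_{j-1}(t+r,\cdot)-\theta_{j-1}(t+r)z^{j-1}\big)\big]+\theta_{j-1}(t+r)(\TT_rz^j-z^j)\Big\}dr.
\]
By induction, the braces have norm at most $C\theta_{j-1}(t+r)(\lambda^{-1}+r)$. The function $r\mapsto\theta_{j-1}(t+r)I_{\{r\le T-t\}}$ is nonincreasing, so its covariance with $r$ under the exponential distribution is nonpositive. Thus $\int_0^{T-t}\lambda e^{-\lambda r}r\theta_{j-1}(t+r)dr\le\theta_j(t)/\lambda$, which proves (\ref{close}).

Hence $\psi_j/\theta_j\to z^j$ in $C^4(S)$ as $\lambda\to\infty$, uniformly in $t<T$. This gives the monotonicity of $\psi_1$. In case (M2), the monomials $1,\dots,z^n$ form a basis of the functions on $S$. So for large $\lambda$ the space $\mathcal E_t$ contains all functions on $S$, and (i), (ii) follow.

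In case (M1), the map $\varphi\mapsto(\varphi(z),\dots,\varphi^{(4)}(z))$ is invertible on the polynomials of degree at most $4$, with inverse bounded uniformly in $z\in S$. For large $\lambda$ it is therefore a bijection from $\mathcal E_t$ onto $\R^5$, which gives (i). The preimage $\chi$ of $(0,0,0,0,24)$ lies within $C/\lambda$ of $(\cdot-z)^4$ in $C^4(S)$. Thus $\chi^{(4)}>0$ on $S$, and Taylor's formula gives (ii).
\end{proof}

We fix such a $\lambda$. Under $P\in\PP$, consider the linear backward equation
\begin{equation}
dp_t^j=\lambda(p_t^j-\gamma_tp_t^{j-1})dt+q_t^jdB_t+dN_t^j,\qquad p_T^j=0,\qquad 1\le j\le n, \label{adj}
\end{equation}
where $p^0=1$.

\begin{proposition}\label{pro-id}
A law $P\in\PP$ belongs to $\mathcal M$ if and only if the solution of (\ref{adj}) under $P$ satisfies
\begin{equation}
\gamma_t\in S,\qquad p_t=\Psi(t,\gamma_t),\qquad q_t^1=\kappa(\gamma_t)\partial_z\psi_1(t,\gamma_t),\qquad\text{a.e.} \label{graph}
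\end{equation}
In this case $p_t=\Psi(t,Z_t)$, $q_t=\kappa(Z_t)\partial_z\Psi(t,Z_t)$ and
\begin{equation}
N_t=\begin{cases}
\int_0^t\partial_z\Psi(s,Z_s)dM_s^\perp&\text{in case (M1)},\\[3pt]
\sum_{0<s\le t}\big(\Psi(s,Z_s)-\Psi(s,Z_{s-})\big)-\int_0^t\LL\Psi(s,Z_s)ds&\text{in case (M2)}.
\end{cases} \label{N}
\end{equation}
\end{proposition}

\begin{proof}
If $P\in\mathcal M$, then It\^o's formula and (\ref{pde}) show that the stated triple solves (\ref{adj}).

Conversely, assume (\ref{graph}). By right-continuity, almost surely $p_t\in\Psi(t,S)$ for all $t<T$. Since $\psi_1(t,\cdot)$ is strictly increasing, the relation $p_t=\Psi(t,Z_t)$ defines an adapted c\`adl\`ag process $Z$ on $[0,T)$, and $Z=\gamma$ a.e. By (\ref{adj}) and (\ref{pde}),
\begin{equation}
\psi_j(t,Z_t)-\int_0^t(\partial_s+\LL)\psi_j(s,Z_s)ds\quad\text{is a martingale for }0\le j\le n. \label{mart}
\end{equation}
It suffices to identify the law of $B$ on $[0,T']$ for each $T'<T$.

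\emph{Case (M1).} Extend each $\psi_j(t,\cdot)$ beyond $S$ by its second order Taylor polynomials at the endpoints. The inverse of $\psi_1$ in $z$ is then of class $C^{1,2}$ near the relevant compact set. Hence $Z$ is a bounded semimartingale on $[0,T']$.

By \cite[Proposition II.2.9]{JS}, there is a predictable increasing process $A$ with $dt=\iota_tdA_t$ such that the drift of $Z$, the quadratic variation of its continuous martingale part and the compensator of its jump measure have the form $\hat\beta_tdA_t$, $\hat\nu_tdA_t$ and $K_t(dy)dA_t$. The measure $K_t$ is carried by $\{y\ne0:Z_{t-}+y\in S\}$ and integrates $y^2$. Compute the drift of $\psi_j(t,Z_t)$ by It\^o's formula and compare it with (\ref{mart}). With $z=Z_{t-}$, we obtain $dA\times P$-almost everywhere
\begin{equation}
\begin{split}
&(\hat\beta_t-\iota_t\beta(z))\varphi'(z)+\tfrac12(\hat\nu_t-\iota_t\nu(z))\varphi''(z)\\
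&\qquad+\int\big(\varphi(z+y)-\varphi(z)-y\varphi'(z)\big)K_t(dy)=0
\end{split} \label{char}
\end{equation}
for the five functions $\varphi=\psi_j(t,\cdot)$. Outside the same null set, (\ref{char}) holds for all $\varphi\in\mathcal E_t$. The choice $\varphi=\chi$ from Proposition \ref{pro-psi}(ii) gives $K_t=0$. Then Proposition \ref{pro-psi}(i) gives $\hat\beta_t=\iota_t\beta(z)$ and $\hat\nu_t=\iota_t\nu(z)$.

Thus $M=Z-Z_0-\int\beta(Z)dt$ is a continuous martingale with $d\langle M\rangle_t=\nu(Z_t)dt$. Moreover,
\[
\partial_z\psi_1(t,Z_t)d\langle M,B\rangle_t=d\langle p^1,B\rangle_t=q_t^1Z_tdt,
\]
so $d\langle M,B\rangle_t=\rho(Z_t)\sqrt{Z_t\nu(Z_t)}dt$ by (\ref{graph}). Therefore $(Z,B)$ solves (\ref{sv}) on an extension of the probability space, and uniqueness in law gives $P\in\mathcal M$.

\emph{Case (M2).} Fix $s\le T'$ and a function $\varphi$ on $S$. By Proposition \ref{pro-psi}(i), we can write $\TT_{s-t}\varphi=\sum_{j=0}^nc_j(t)\psi_j(t,\cdot)$ with $c_j\in C^1([0,s])$. Then (\ref{mart}) and integration by parts show that $(\TT_{s-t}\varphi(Z_t))_{t\le s}$ is a martingale. It has finite variation, so it is orthogonal to the Brownian motion $W=\int\gamma^{-1/2}dB$. Hence, for $c\in\R$ and $t\le s$,
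\[
E_P\big[\varphi(Z_s)e^{ic(W_s-W_t)}\,\big|\,\mathcal F_t^P\big]=\TT_{s-t}\varphi(Z_t)e^{-c^2(s-t)/2}.
\]
So $Z$ is a Markov chain with generator $\LL$ independent of $W$, and $P\in\mathcal M$.
\end{proof}

For $a\in\R$ and a control variable $v=(v_1,\dots,v_6,w)\in\R^6\times\R^n$, consider (\ref{sys}) with $x_0=0$, $\Phi=0$ and
\begin{equation}
\begin{array}{l}
b=-\lambda x+w,\qquad h=\lambda(x_2,\dots,x_n,0)+v_5e_1,\qquad\sigma=v_6e_1,\\[3pt]
f=v_1+tv_2+t^2v_3+|v|^2-\Gt(a),\qquad g=\lambda x_1+v_4+a/2,
\end{array} \label{lin}
\end{equation}
where $e_1=(1,0,\dots,0)$. We can now state the central result.

\begin{theorem}\label{thm-main}
For a volatility model of type (M1) or (M2), the following are equivalent.
\begin{description}
\item[(a)] $S\subseteq I(a)$ for some $a\in\R$.
\item[(b)] There are a control problem and an optimal control for which $\RR=\mathcal M$.
\item[(c)] $P_z\in\PP_\xi^*$ for some $\xi\in L_G^1(\Omega_T)$ and some $z\in S$, with $\uz<z<\bar z$ in case (M1).
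\end{description}
If (a) holds, there is a convex compact set $U\subset\R^{n+6}$ such that $u=0$ is optimal for (\ref{lin}) and $\RR=\mathcal M$ for every optimal control. For any $t_0\in(0,T)$ and $z_0\in S$, another choice of $U$ gives the same conclusion with $\RR=\{P_{z_0}^{t_0}\}$.
\end{theorem}

\begin{proof}
Since $\RR\subseteq\PP^*$, (b) implies (c). Steps 1--4 derive the last two assertions, and hence (b), from (a). Steps 5--6 derive (a) from (c).

\emph{Step 1: A formula for the cost.} Set
\[
\Theta(t,z,p,r)=(1,t,t^2,z,zp^1,zr,p)\in\R^{n+6}.
\]
With $p^0=1$, the Hamiltonian of (\ref{lin}) is
\[
H=\lambda\sum_{j=1}^nx_j(zp^{j-1}-p^j)+v\cdot\Theta(t,z,p,q^1)+|v|^2+\tfrac12az-\Gt(a).
\]
So the adjoint equation is (\ref{adj}), whatever $U$ and the control are. Write $\Theta_t=\Theta(t,\gamma_t,p_t,q_t^1)$. Let $\xi^{x,u}$ be the cost variable for the initial state $x$. It\^o's formula for $p_t\cdot X_t$ and (\ref{pen}) give, for every $P\in\PP$,
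\begin{equation}
E_P[\xi^{x,u}]-\alpha(P)=x\cdot E_P[p_0]+E_P\left[\int_0^T\big(u_t\cdot\Theta_t+|u_t|^2-\ell_a(\gamma_t)\big)dt\right]. \label{cost}
\end{equation}

\emph{Step 2: The control domain.} Define the compact sets
\begin{align}
\Gamma&=\big\{\Theta\big(s,y,\Psi(s,y),\kappa(y)\partial_z\psi_1(s,y)\big):(s,y)\in[0,T]\times S\big\},\notag\\
U&=\{v\in\R^{n+6}:|v|\le1,\ v\cdot\vartheta\ge0\text{ for all }\vartheta\in\Gamma\}. \label{U}
\end{align}
Let $t<T$, and suppose that $v\cdot\Theta(t,z,p,r)\ge0$ for all $v\in U$. By the bipolar theorem, $\Theta(t,z,p,r)$ lies in the closed convex cone generated by $\Gamma$. All the vectors involved have first coordinate $1$, so it lies in the convex hull of $\Gamma$. It is therefore the average of points of $\Gamma$ under a probability $\pi(ds,dy)$ on $[0,T]\times S$.

The second and third coordinates say that $s$ has mean $t$ and variance $0$ under $\pi$. We may thus regard $\pi$ as a probability on $S$. The functions $y$, $\psi_1(t,y)$ and $y\psi_1(t,y)$ have means $z$, $p^1$ and $zp^1$, so
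\[
\iint(y-y')\big(\psi_1(t,y)-\psi_1(t,y')\big)\pi(dy)\pi(dy')=0.
\]
Strict monotonicity forces $\pi=\delta_z$. Hence $z\in S$, $p=\Psi(t,z)$ and $r=\kappa(z)\partial_z\psi_1(t,z)$. The converse implication holds by the definition of $U$. By Proposition \ref{pro-id}, for $P\in\PP$,
\begin{equation}
P\in\mathcal M\iff v\cdot\Theta_t\ge0\text{ for all }v\in U,\text{ a.e. under }P. \label{key}
\end{equation}

\emph{Step 3: Optimal controls and reference probabilities.} By (a), $\ell_a(\gamma)=0$ a.e. under each $P\in\mathcal M$. Hence (\ref{cost}) and (\ref{key}) give
\[
J(0)=0,\qquad J(u)\ge E_P\left[\int_0^T|u_t|^2dt\right]\quad\text{for }P\in\mathcal M.
\]
So $u=0$ is optimal. Let $u^*$ be any optimal control, and note that $H_v(t)=\Theta_t+2u_t^*$. Under $P\in\mathcal M$ we have $u^*=0$ a.e. Thus $P\in\PP^*$ by (\ref{cost}), and $P\in\RR$ by (\ref{key}).

Conversely, let $P\in\RR$. Taking $v=0$ in (\ref{R}) gives $u_t^*\cdot\Theta_t\le-2|u_t^*|^2$. Since $P\in\PP^*$, formula (\ref{cost}) yields
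\[
0=J(u^*)\le-E_P\left[\int_0^T|u_t^*|^2dt\right].
\]
So $u^*=0$ a.e. under $P$, and the inequality in (\ref{R}) becomes the right side of (\ref{key}). This proves $\RR=\mathcal M$.

\emph{Step 4: A unique reference probability.} Let $\bar p$ solve
\[
d\bar p_s^{\,j}=\lambda(\bar p_s^{\,j}-z_0\bar p_s^{\,j-1})ds\ \text{ on }[0,t_0],\qquad\bar p_{t_0}=\Psi(t_0,z_0),\qquad\bar p^{\,0}=1.
\]
Replace $\Gamma$ by the union of its part with $s\ge t_0$ and the curve $\{\Theta(s,z_0,\bar p_s,0):s\le t_0\}$, and define $U$ by (\ref{U}). By the argument of Step 2, the right side of (\ref{key}) now says that $(\gamma,p,q^1)=(z_0,\bar p,0)$ a.e. on $[0,t_0]$ and that (\ref{graph}) holds on $[t_0,T]$. By It\^o's formula, $P_{z_0}^{t_0}$ has these properties.

Let $P$ be any law with these properties. The proof of Proposition \ref{pro-id} shows that, on $[t_0,T)$, we have $p_t=\Psi(t,Z_t)$ and $(Z,B)$ follows the model relative to $(\mathcal F_t^P)$. The jump of $p$ at $t_0$ is the jump of a martingale, so
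\[
E_P[\Psi(t_0,Z_{t_0})]=E_P[p_{t_0-}]=\Psi(t_0,z_0).
\]
For the function $\chi$ associated with $(t_0,z_0)$ this gives $E_P[\chi(Z_{t_0})]=0$. Hence $Z_{t_0}=z_0$ and $P=P_{z_0}^{t_0}$. Thus (\ref{key}), and with it Step 3, holds with $\{P_{z_0}^{t_0}\}$ in place of $\mathcal M$.

\emph{Step 5: Deterministic volatilities in $\PP_\xi^*$.} Assume (c). For a measurable $\zeta:[0,T]\to[\underline\sigma^2,\bar\sigma^2]$, let $Q^\zeta$ be the law of $\int\sqrt{\zeta}dW$. Suppose that
\begin{equation}
Q_k\in\PP_\xi^*\quad\text{and}\quad E_{Q_k}\Big[\Big|\qv_t-\int_0^t\zeta_sds\Big|\Big]\to0\quad\text{for every }t. \label{lim}
\end{equation}
The variable in brackets belongs to $L_G^1(\Omega_T)$, so it vanishes under every weak limit point of $(Q_k)$. By L\'evy's theorem $Q_k\to Q^\zeta$, and so $Q^\zeta\in\PP_\xi^*$.

We claim that $Q^\zeta\in\PP_\xi^*$ for every step function $\zeta$ with values in $\{\uz,\bar z\}$. In case (M2), the event $\{\int_0^T|Z_t-\zeta_t|dt<1/k\}$ has positive $P_z$-probability by irreducibility. Conditioning on it keeps $W$ a Brownian motion independent of $Z$. The conditioned laws $Q_k$ therefore belong to $\PP$, and they satisfy (\ref{lim}) by Proposition \ref{pro-face}.

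In case (M1), it suffices by (\ref{lim}) to treat $\zeta\in C^1$ with values in $(\uz,\bar z)$ and $\zeta_0=z$, because such functions approximate the step functions in $L^1$. Take $\varepsilon\in(0,1)$ smaller than the distance from the range of $\zeta$ to $\{\uz,\bar z\}$. Set $\Delta=Z-\zeta$ and $\tau=\inf\{t:|\Delta_t|=\varepsilon\}\wedge T$. For $k\ge1$, let $D$ be the stochastic exponential of
\[
-\int_0^{\cdot\wedge\tau}\frac{k\Delta_t}{((1-\rho^2)\nu)(Z_t)}dM_t^\perp.
\]
The integrand is bounded, so $D$ is a continuous martingale orthogonal to $B$. Stopping $D$ when it reaches a level $j$ gives the bounded density of a law in $\PP$, and this law lies in $\PP_\xi^*$ by Proposition \ref{pro-face}. Letting $j\to\infty$, we get $Q=D_TP_z\in\PP_\xi^*$.

Under $Q$ and up to time $\tau$, the drift of $\Delta$ is $-k\Delta+\beta(Z)-\zeta'$. It\^o's formula gives
\[
E_Q[\Delta_\tau^4]\le E_Q\left[\int_0^\tau(-4k\Delta_t^4+C\Delta_t^2)dt\right]\le\frac{C^2T}{16k},
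\]
with $C$ independent of $k$. Hence $Q(\sup_t|\Delta_t|\ge\varepsilon)\le\varepsilon$ for large $k$. Letting $\varepsilon\downarrow0$ produces a sequence satisfying (\ref{lim}).

\emph{Step 6: $\ell$ is affine on $[\uz,\bar z]$.} Let $\zeta^k$ take the values $\uz$ and $\bar z$ alternately on $2k$ intervals of equal length, and let $\zeta\equiv(\uz+\bar z)/2$. By Step 5, $Q^{\zeta^k}\to Q^\zeta$ in $\PP_\xi^*$. On this set $\alpha(P)=E_P[\xi]-\Et[\xi]$ is finite and continuous. So (\ref{pen}) gives
\[
\tfrac12\big(\ell(\uz)+\ell(\bar z)\big)=\ell\big(\tfrac12(\uz+\bar z)\big)<\infty.
\]
The convex function $\ell$ therefore agrees on $[\uz,\bar z]$ with an affine function $\frac12ay-c$, which is a minorant of $\ell$ on $\R$. By biconjugation, $c=\sup_y(\frac12ay-\ell(y))=\Gt(a)$. Hence $\ell_a=0$ on $S$, which is (a).
\end{proof}

The next theorem gives the relationship between MP and DPP for the problem just constructed.

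\begin{theorem}\label{thm-jet}
Let a model of type (M1) or (M2) satisfy $S\subseteq I(a)$. Consider (\ref{lin}) with the control domain (\ref{U}) and the optimal control $u^*=0$, so that $X^*=0$. Then, for every $t\in[0,T)$,
\begin{equation}
V(t,x)=\max_{z\in S}x\cdot\Psi(t,z)+o(|x|)\quad\text{as }x\to0. \label{V}
\end{equation}
Consequently $D_x^{1,+}V(t,X_t^*)$ is empty, and $D_x^{1,-}V(t,X_t^*)$ is a compact convex set with nonempty interior whose set of extreme points is $\Psi(t,S)$. Under each reference probability, $p_t=\Psi(t,Z_t)$ is one of these extreme points and $N$ is given by (\ref{N}). In case (M2), and in case (M1) with $\beta(\uz)>0>\beta(\bar z)$, we have $N\neq0$ under every reference probability.
\end{theorem}

\begin{proof}
Proposition \ref{pro-id} and Steps 1--3 above apply equally to the problem on $[t,T]$ driven by $B-B_t$. So we prove (\ref{V}) for $t=0$. Taking $P=P_z$ in (\ref{cost}) gives
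\begin{equation}
V(0,x)\ge\max_{z\in S}x\cdot\Psi(0,z). \label{low}
\end{equation}

For the upper bound, set $\varpi(P)=\sup_u(\alpha(P)-E_P[\xi^{0,u}])$. This function is lower semicontinuous, and it is nonnegative by (\ref{cost}) with $u=0$. Suppose that $\varpi(P)=0$. Applying (\ref{cost}) to $\varepsilon u$ and letting $\varepsilon\downarrow0$, we get $E_P[\int_0^Tu_t\cdot\Theta_tdt]\ge0$ for all $u\in\mathcal U[0,T]$. By density and (\ref{key}), $P\in\mathcal M$.

For $|x|\le1$, the numbers $E_P[\xi^{x,u}]$ are bounded uniformly in $(x,u,P)$. So the maximum in Theorem \ref{thm-rep} may be restricted to a compact convex set $\{\alpha\le c\}$. On this set the left side of (\ref{cost}) is finite, convex in $u$, and concave and upper semicontinuous in $P$. Fan's minimax theorem \cite{Fan} provides a law $P^x$ such that
\[
V(0,x)=x\cdot E_{P^x}[p_0]-\varpi(P^x).
\]
The map $P\mapsto E_P[p_0]$ is bounded and continuous, because $x\cdot E_P[p_0]=E_P[\xi^{x,0}-\xi^{0,0}]$. By (\ref{low}), $\varpi(P^x)\le C|x|$. Hence every limit point of $P^x$ as $x\to0$ is some $P_\mu$, and $E_{P_\mu}[p_0]=\int\Psi(0,z)\mu(dz)$. It follows that the distance from $E_{P^x}[p_0]$ to the convex hull of $\Psi(0,S)$ tends to $0$. Together with $V(0,x)\le x\cdot E_{P^x}[p_0]$, this proves (\ref{V}).

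By (\ref{V}), the sub-jet is the convex hull of $\Psi(t,S)$. Proposition \ref{pro-psi}(i) shows that it has nonempty interior, so the super-jet is empty. Proposition \ref{pro-psi}(ii) shows that each $\Psi(t,z)$ is an exposed point. The formulas for $p$ and $N$ come from Proposition \ref{pro-id}. In case (M2), $Z$ jumps with positive probability, and $N^1$ jumps with it. In case (M1) with $\beta(\uz)>0>\beta(\bar z)$, the process $Z$ cannot remain at an endpoint, so $\langle N^1\rangle_T>0$ almost surely.
\end{proof}

\begin{corollary}
Consider models of type (M1) or (M2).
\begin{description}
\item[(i)] If $\Gt=G$, then for every model $\mathcal M$ is the set of reference probabilities of a control problem. If $\Gt$ is differentiable, this holds for no model.
\item[(ii)] In case (M2), suppose that all transition rates are positive. Then every control problem with $\RR\subseteq\mathcal M$ has state dimension at least $|S|-1$. So the dimension in Theorem \ref{thm-main} is the least possible for these models.
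\end{description}
\end{corollary}

\begin{proof}
(i) If $\Gt=G$, then $I(0)=[\underline\sigma^2,\bar\sigma^2]$. If $\Gt$ is differentiable, each $I(a)$ is a point.

(ii) Work under an extreme point of $\RR$. The martingale part of $(I_{\{Z_t=y\}})_{y\in S}$ is orthogonal to $B$. On $\{Z_{t-}=z\}$ the density of its predictable covariation is
\[
\sum_{y\ne z}\LL(z,y)(e_y-e_z)(e_y-e_z)^\top,
\]
where $(e_y)$ is the standard basis of $\R^S$. This matrix has rank $|S|-1$, and adjoining $B$ raises the rank to $|S|$. By Theorem \ref{thm-prp}, all these martingales are integrals with respect to $(B,N)$. So $(B,N)$ has at least $|S|$ components.
\end{proof}

The general construction uses $dt$-terms and a control domain with $0$ on its boundary. The first example shows that neither is needed for the uncorrelated Jacobi model.

\begin{example}\rm
Let $\Gt=G$ with $\underline\sigma<\bar\sigma$. Take (M1) with $S=[\underline\sigma^2,\bar\sigma^2]$, $\rho=0$, $\nu(z)=(z-\underline\sigma^2)(\bar\sigma^2-z)$, and $\beta$ affine with $\beta(\underline\sigma^2)>0>\beta(\bar\sigma^2)$. Then $\LL z^j=\sum_{i=0}^jc_{ji}z^i$ for constants $c_{ji}$.

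Consider the state $(x,x')\in\R^4\times\R^5$, started at $0$, with adjoint variable $(p,r)$. Let $U=[-1,1]^5$ and $\Phi=0$. With $p^0=1$, read off linear dynamics and a running cost from the Hamiltonian
\begin{align*}
H={}&\sum_{j=1}^4x_j\Big(jzp^{j-1}-\sum_{i=0}^jc_{ji}(T-t)^{j-i}p^i\Big)+\sum_{j=1}^4x_j'\big(p^j-(T-t)zp^{j-1}\big)\\
&+x_5'zq^1+z(v\cdot r+|v|^2).
\end{align*}
The process $r$ vanishes if and only if its drift $-H_{x'}$ vanishes, that is, if and only if $p_t^j=((T-t)\gamma_t)^j$ and $q_t^1=0$ a.e. The functions $\psi_j=((T-t)z)^j$ have properties (i) and (ii) of Proposition \ref{pro-psi}, and $-H_x=(\partial_t+\LL)\Psi$ at $p=\Psi$. The proof of Proposition \ref{pro-id} uses nothing else, so $r=0$ if and only if $P\in\mathcal M$. Since $\alpha=0$ and
\[
E_P[\xi^u]=E_P\left[\int_0^T(u_t\cdot r_t+|u_t|^2)d\qv_t\right],
\]
the argument of Step 3 in the proof of Theorem \ref{thm-main} shows that $u=0$ is optimal and $\RR=\mathcal M$.

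Write $X$ for the full state. Its $dt$-term has the form $A(t)X_tdt$, and that of the cost has the form $c(t)\cdot X_tdt$. Let $\Xi'=A\Xi$ with $\Xi(0)$ the identity matrix. Then $\bar X=\Xi^{-1}X$ has no $dt$-term, and
\[
\int_0^Tc(t)\cdot X_tdt=\int_0^Tk(t)\cdot d\bar X_t,\qquad k(t)=\int_t^T\Xi(s)^\top c(s)ds.
\]
Dropping the $dB$-part of the last integral does not change any $E_P[\xi^u]$. By (\ref{R2}) it does not change $\RR$, and the new adjoint process is $\Xi^\top(p,r)-k$. We obtain a linear-quadratic problem in $\R^9$ with $b=f=0$ and an interior optimal control, for which $N$ is continuous and nonzero under every reference probability.
\end{example}

A differentiable $\Gt$ excludes the models (M1) and (M2). The second example shows that it does not make $N$ dispensable, even for $n=1$ and $b=f=0$.

\begin{example}\label{ex-scalar}\rm
Let $\Gt$ be nonlinear, so that $\ell$ is finite on a nondegenerate interval. Set $\phi_0(t)=(T/2-t)^+$, $\phi_1(t)=8T^{-2}(t-T/2)^+$ and
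\[
\bar\ell(x)=\inf\left\{\int_0^T\ell(\zeta_t)dt:\int_0^T\phi_1(t)\zeta_tdt=x\right\}.
\]
By weak compactness, $\bar\ell$ is lower semicontinuous and the infimum is attained when finite. Its domain is a bounded nondegenerate interval. For large $k>0$, the function $\bar\ell(x)-kx^2$ lies strictly above its convex envelope at some interior point $\bar x$ of the domain. Let $c$ be a subgradient of the envelope at $\bar x$, and set $\Phi(x)=kx^2+cx$. The set $\mathcal A$ of maximizers of $\Phi-\bar\ell$ then omits $\bar x$ and contains points $x_1<\bar x<x_2$.

Take $U=[-1,1]^2$ and
\[
dX_t=(\phi_1(t)+\phi_0(t)u_t^1)d\qv_t+u_t^2dB_t,\qquad X_0=0,\qquad g=|v|^2-\phi_0(t)\Phi'(\bar x)v_1.
\]
For $u^*=0$ we have $p_t=E_P[\Phi'(X_T^*)|\mathcal F_t^P]$, and the inequality in (\ref{R}) means
\begin{equation}
p_t=\Phi'(\bar x)\text{ on }[0,T/2),\qquad q=0. \label{sc}
\end{equation}
By (\ref{pen}), $E_P[\Phi(X_T^*)]-\alpha(P)\le E_P[(\Phi-\bar\ell)(X_T^*)]$. Equality holds for $Q^{\zeta^i}$, where $\zeta^i$ attains $\bar\ell(x_i)$. Hence $Q^{\zeta^i}\in\PP^*$, and $X_T^*\in\mathcal A$ almost surely under every $P\in\PP^*$.

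Since $\phi_1=0$ on $[0,T/2]$, we may take $\zeta^1=\zeta^2$ there. Let $\bar P$ be the mixture of $Q^{\zeta^1}$ and $Q^{\zeta^2}$ under which $X_T^*$ has mean $\bar x$. Under $\bar P$, the process $p$ is constant except for one jump at a deterministic time in $[T/2,T)$, so (\ref{sc}) holds. Convexity and (\ref{dual}) give $J(u)\ge J(0)+E_{\bar P}[L^u]=J(0)$. Thus $u^*=0$ is optimal. Under every reference probability, (\ref{sc}) yields
\[
N_T=p_T-p_0=2k(X_T^*-\bar x)\ne0\quad\text{almost surely}.
\]
\end{example}

\begin{remark}\rm
If $\Gt$ is linear, then by (\ref{pen}) $\PP^*$ consists of one scaled Wiener measure, and $N=0$. So $N$ can be omitted from the MP for all control problems if and only if $\Gt$ is linear. We do not decide whether a continuous nonzero $N$ can be forced when $\Gt$ is differentiable.
\end{remark}

\section*{Appendix}

\begin{proof}[Proof of (\ref{pen})]
Let $\xi=\varphi(B_{t_1},\dots,B_{t_k})\in Lip(\Omega_T)$ and $t_0=0$. On $[t_{i-1},t_i]$, with the earlier values of $B$ frozen, we have $\Et_t[\xi]=w(t,B_t)$. Here $w$ is a bounded continuous viscosity solution of $w_t+\Gt(w_{xx})=0$ and is Lipschitz in $x$. The function $\Gt$ is convex with slopes in $[\underline\sigma^2/2,\bar\sigma^2/2]$, so $w$ is of class $C^{1,2}$ for $t<t_i$ (see \cite{Kry} and \cite[Appendix C]{P2019}). Under $P$, the drift of $w(t,B_t)$ is $\frac12w_{xx}\gamma_t-\Gt(w_{xx})\le\ell(\gamma_t)$. Summing over $i$ gives $E_P[\xi]-\Et[\xi]\le E_P[\int_0^T\ell(\gamma_t)dt]$. By density this holds on $L_G^1(\Omega_T)$, which proves one inequality in (\ref{pen}).

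The function $\frac12ax^2-\Gt(a)t$ solves the same equation. Moreover, $\qv_t-\qv_s$ differs from $(B_t-B_s)^2$ by a stochastic integral, which by domination does not affect $\Et_s$. Hence $\Et_s[\frac12\eta(\qv_t-\qv_s)]=\Gt(\eta)(t-s)$ for $\eta\in Lip(\Omega_s)$. By iteration,
\[
\Et\left[\int_0^T\tfrac12\eta_td\qv_t-\int_0^T\Gt(\eta_t)dt\right]=0\quad\text{for }\eta\in M_G^0(0,T).
\]
So $\alpha(P)\ge E_P[\int_0^T(\frac12\eta_t\gamma_t-\Gt(\eta_t))dt]$. Since $\Gt$ is Lipschitz, this extends to all bounded progressively measurable $\eta$. Let $\eta_t$ be the smallest maximizer of $\frac12a\gamma_t-\Gt(a)$ over $|a|\le k$. Letting $k\to\infty$ and using monotone convergence gives the other inequality.
\end{proof}

\begin{proof}[Proof of (\ref{ethier})]
Only case (M1) needs a proof. For a large constant $c$, set
\[
\beta_+(z)=(\bar z-z)\Big(\frac{\beta(\uz)}{\bar z-\uz}+c(z-\uz)\Big),\qquad\beta_-=\beta_+-\beta.
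\]
Then $\beta_-$ is concave, both functions are nonnegative, and $\beta_+(\bar z)=\beta_-(\uz)=0$. On the grid $z_i=\uz+i\delta$, $0\le i\le m$, with $\delta=(\bar z-\uz)/m$, define
\[
r_i^\pm=\frac{\nu(z_i)}{2\delta^2}+\frac{\beta_\pm(z_i)}{\delta},\qquad\nabla\varphi_i=\varphi_{i+1}-\varphi_i,\qquad\LL_\delta\varphi_i=r_i^+\nabla\varphi_i-r_i^-\nabla\varphi_{i-1}.
\]
Since $r_m^+=r_0^-=0$, this is a birth and death generator on the grid. For $0\le i\le m-k$, the discrete Leibniz rule gives
\begin{align*}
\nabla^k\LL_\delta\varphi_i={}&r_{i+k}^+\nabla^{k+1}\varphi_i-r_i^-\nabla^{k+1}\varphi_{i-1}\\
&+\sum_{l=1}^k\binom kl\Big[(\nabla^lr_{i+k-l}^+-\nabla^lr_i^-)\nabla^{k+1-l}\varphi_i-\nabla^lr_i^-\sum_{j=0}^{l-2}\nabla^{k+2-l}\varphi_{i+j}\Big].
\end{align*}
The first line is a birth and death generator on $\{0,\dots,m-k\}$ applied to $\nabla^k\varphi$. In the second line, the two coefficients are $O(\delta^{l-1})$ and $O(\delta^{l-2})$, and the inner sum is empty for $l=1$. So the second line is bounded by $C\delta^k|\varphi|_k$, where $|\varphi|_k=\max_{j\le k}\delta^{-j}\|\nabla^j\varphi\|_\infty$. Duhamel's formula and Gronwall's inequality yield
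\[
|e^{r\LL_\delta}\varphi|_k\le e^{Cr}|\varphi|_k\le e^{Cr}\|\varphi\|_{C^k},
\]
with $C$ independent of $\delta$. For smooth $\varphi$ we have $\LL_\delta\varphi\to\LL\varphi$ uniformly, and the martingale problem for $\LL$ on $S$ is well posed. Hence the chains converge in law to $Z$ whenever their starting points converge, and $e^{r\LL_\delta}\varphi\to\TT_r\varphi$. The bound above holds for every $k$, so the Arzel\`a--Ascoli theorem gives $\TT_r\varphi\in C^\infty(S)$ and (\ref{ethier}).
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AL} B. Acciaio, M. Larsson, Semi-static completeness and robust pricing by informed investors, Ann. Appl. Probab., 27 (2017), 2270--2304.

\bibitem{AFP} D. Ackerer, D. Filipovi\'c, S. Pulido, The Jacobi stochastic volatility model, Finance Stoch., 22 (2018), 667--700.

\bibitem{CM} L. Campi, C. Martini, On the support of extremal martingale measures with given marginals: the countable case, arXiv:1607.07197.

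\bibitem{CK} D. Criens, M. Kupper, Representation theorems for convex expectations and semigroups on path space, arXiv:2503.10572.

\bibitem{DHP} L. Denis, M. Hu, S. Peng, Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths, Potential Anal., 34 (2011), 139--161.

\bibitem{DN} Y. Dolinsky, A. Neufeld, Super-replication in fully incomplete markets, Math. Finance, 28 (2018), 483--515.

\bibitem{DNS} Y. Dolinsky, M. Nutz, H. M. Soner, Weak approximation of $G$-expectations, Stochastic Process. Appl., 122 (2012), 664--675.

\bibitem{EH} N. El Karoui, S. Huang, A general result of existence and uniqueness of backward stochastic differential equations, in: Backward Stochastic Differential Equations, Pitman Res. Notes Math. Ser. 364, Longman, 1997, 27--36.

\bibitem{Eth} S. N. Ethier, Differentiability preserving properties of Markov semigroups associated with one-dimensional diffusions, Z. Wahrsch. Verw. Gebiete, 45 (1978), 225--238.

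\bibitem{Fan} K. Fan, Minimax theorems, Proc. Natl. Acad. Sci. USA, 39 (1953), 42--47.

\bibitem{HJ} M. Hu, S. Ji, Stochastic maximum principle for stochastic recursive optimal control problem under volatility ambiguity, SIAM J. Control Optim., 54 (2016), 918--945; arXiv:1508.07693.

\bibitem{HJL} M. Hu, S. Ji, X. Li, Dynamic programming principle and Hamilton--Jacobi--Bellman equation under nonlinear expectation, ESAIM Control Optim. Calc. Var., 28 (2022); arXiv:2106.02814.

\bibitem{Jac} J. Jacod, Calcul Stochastique et Probl\`emes de Martingales, Lecture Notes in Math. 714, Springer, 1979.

\bibitem{JS} J. Jacod, A. N. Shiryaev, Limit Theorems for Stochastic Processes, 2nd ed., Springer, 2003.

\bibitem{JY} J. Jacod, M. Yor, \'Etude des solutions extr\'emales et repr\'esentation int\'egrale des solutions pour certains probl\`emes de martingales, Z. Wahrsch. Verw. Gebiete, 38 (1977), 83--125.

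\bibitem{Kry} N. V. Krylov, Nonlinear Elliptic and Parabolic Equations of the Second Order, Reidel, 1987.

\bibitem{L1} X. Li, Relationship between MP and DPP for stochastic recursive optimal control problem under volatility uncertainty, arXiv:2210.05213.

\bibitem{LH} X. Li, M. Hu, Maximum principle for stochastic optimal control problem under convex expectation, arXiv:2408.10587.

\bibitem{LH2} X. Li, M. Hu, Relationship between stochastic maximum principle and dynamic programming principle under convex expectation, arXiv:2409.10987.

\bibitem{LH3} X. Li, M. Hu, Necessary and sufficient conditions for optimal control of coupled forward-backward stochastic control systems driven by $G$-Brownian motion, arXiv:2610.29494.

\bibitem{Minty} G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J., 29 (1962), 341--346.

\bibitem{P2019} S. Peng, Nonlinear Expectations and Stochastic Calculus under Uncertainty, Springer, 2019.

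\bibitem{Wes} J. Weso{\l}owski, A martingale characterization of the Wiener process, Statist. Probab. Lett., 10 (1990), 213--215.

\end{thebibliography}

\end{document}
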